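# Energy Is the Exact Safety Certificate for Learned SE(3) Hamiltonian Dynamics with Value-Bounded Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Safe controllers for learned Hamiltonian dynamics often compare the energy of a robot with its distance to obstacles. Such tests are known to be sufficient. This paper shows that one of them is exact when the mass matrix, potential and input gain are known up to bounds on their values, with a positive tolerance on the potential and no bounds on derivatives. For bounded inputs and a bounded workspace, a state can be kept safe for all such models if and only if its worst-case energy does not exceed a barrier given by a path problem on the configuration space. Below the barrier, one braking law protects every model. Above it, one smooth model defeats every input, even an input chosen with knowledge of that model. For fully actuated systems with known input gain, smooth energy shaping certifies every state strictly below the barrier, and the barrier gives the threshold clearance for reaching a goal. For a quadrotor, no state is safe for the whole model class. With rate-limited inputs, the converse persists for potential errors that are arbitrarily small in any Hölder norm of exponent below one.

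**Index Terms:** safe learning for control, Hamiltonian systems, energy shaping, viability, converse theorems.

## I. Introduction

A robot that moves among obstacles with a learned model needs a safety certificate that remains valid for its true dynamics. Its designer also needs to know what the certificate gives away. A rejected state may be truly dangerous, or it may only call for a better controller.

Hamiltonian neural networks [2], [3] learn a mass matrix, a potential energy and an input gain from trajectories. Li, Duong and Atanasov [1] combine such a model on $SE(3)$ with energy shaping and a reference governor. They treat the estimation error as a disturbance and prove safety assuming that this disturbance is uniformly bounded and that the mass matrix is constant. The disturbance contains the gradient of the error in the Hamiltonian. Error bars on the values of the three learned functions therefore do not bound it. This raises the question of what such error bars can certify.

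Energy has long served as a sufficient test for collision avoidance [4]. It underlies reference governors [5], energy-based barrier functions [6], and recent certificates for learned port-Hamiltonian models [7], [8]. Hamilton–Jacobi reachability [9] gives maximal safe sets, and has data-driven versions [10]. It works on the full state space and requires bounds on the error in the vector field. Converse passivity theorems [11]–[13] show that passivity is necessary for stable interaction with arbitrary passive environments. They do not determine which states a robot with bounded actuators can keep away from obstacles. We are not aware of an earlier exact description of that set under value bounds on a Hamiltonian model.

The main difficulty is necessity. A thin, stiff groove in the potential acts as a constraint [14], but a controller can escape a shallow groove by pumping its transverse oscillation. We use a groove whose width grows exponentially along its length. The widening drains transverse energy, an effect suggested by adiabatic invariance [15], and we show that it can outrun every bounded measurable input. The proof uses a Lyapunov function with a position–momentum cross term, the standard device that [1] applies to its controller.

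The **contributions**, for bounded inputs and a known, bounded workspace, are:

- the exact robustly safe set under value bounds, for state-dependent mass and any number of actuators (Thm. 1);
- a converse for Hölder-small errors when inputs are rate limited (Thm. 2);
- for full actuation with known input gain, completeness of energy shaping up to the boundary case (Thm. 3) and the threshold for safely reaching a goal (Thm. 4).

The model class imposes neither derivative bounds nor translation invariance. Either prior can enlarge the safe set, so our negative results do not contradict [1].

## II. Problem Statement

Let $q=(p,R)\in SE(3)$ be the pose of a rigid body, $\zeta=(v,\omega)\in\mathbb R^6$ its body velocity, and $x=(q,\zeta)$ its state, which is measured exactly. Gradients are taken in the body frame, so that $\dot U=\zeta^\top\nabla U$.

A *model* is a smooth triple $\Sigma=(M,U,B)$ consisting of a mass matrix $M(q)\succ0$, a potential $U(q)$ and an input gain $B(q)\in\mathbb R^{6\times k}$. Its energy is $H=T+U$, with $T=\frac12\zeta^\top M\zeta$. Hamilton's equations take the form

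$$\tfrac{d}{dt}(M\zeta)=-\nabla U(q)+N(q,\zeta)+B(q)u, \tag{1}$$

where the inertial term $N$ is determined by $M$ and is quadratic in $\zeta$. An *input* is a measurable signal with values in a compact convex set $\mathbb U\ni0$. We use the power balance

$$\dot H=\zeta^\top B(q)u. \tag{2}$$

We also use *reversibility*: running a trajectory backward, with $\zeta$ negated and the input replayed backward, gives another trajectory.

Let $(M_\theta,U_\theta,B_\theta)$ be a learned model, with tolerances $\epsilon_M\in[0,1)$, $\epsilon_U>0$ and $\epsilon_B\ge0$. A model is *admissible* if, at every pose,

$$(1-\epsilon_M)M_\theta\preceq M\preceq(1+\epsilon_M)M_\theta,\qquad |U-U_\theta|<\epsilon_U,\qquad \|B-B_\theta\|_2\le\epsilon_B. \tag{3}$$

Define

$$U^\pm=U_\theta\pm\epsilon_U,\qquad H^+(x)=\tfrac12(1+\epsilon_M)\,\zeta^\top M_\theta(q)\zeta+U^+(q).$$

Every admissible model satisfies $U^-<H<H^+$.

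The obstacle set $\mathcal O\subset SE(3)$ is open, and its complement $\mathcal F$ is compact. A trajectory is *safe* if its pose remains in $\mathcal F$ for all time. A model *traps* $x_0$ if every input takes it from $x_0$ into $\mathcal O$ in finite time.

A *controller* selects inputs causally from past states and inputs. It knows $\mathcal O$, the learned model and the tolerances, but not $\Sigma$. Its closed-loop runs must exist and be continuable, and guarantees refer to all runs.

**Problem 1.** Determine the states from which some controller is safe for every admissible model. Determine also which goals such a controller can be guaranteed to reach.

## III. The Exact Safety Margin

### A. Energy barrier

The braking power that can be guaranteed at a state is

$$P(q,\zeta)=\max_{u\in\mathbb U}\big\{-\zeta^\top B_\theta(q)u-\epsilon_B\|\zeta\|\|u\|\big\}. \tag{4}$$

Let $\Pi(x)$ be the set of maximizers. The function $P$ is nonnegative, locally Lipschitz and positively homogeneous in $\zeta$. By the minimax theorem for bilinear functions on compact convex sets,

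$$P(q,\zeta)=\min_{\|D\|_2\le\epsilon_B}\ \max_{u\in\mathbb U}\big\{-\zeta^\top(B_\theta(q)+D)u\big\}. \tag{5}$$

For a Lipschitz path $\gamma:[0,L]\to SE(3)$ with body velocity $\gamma'$, put

$$I_\gamma(s)=\int_0^sP(\gamma,\gamma'),\qquad J(\gamma)=\max_{0\le s\le L}\big\{U^-(\gamma(s))+I_\gamma(s)\big\}.$$

Thus $J(\gamma)$ is the energy needed to traverse $\gamma$ against full braking on the lowest allowed potential. Define the *barrier* and the *safety margin* by

$$\Phi(q)=\inf\{J(\gamma):\gamma(0)=q,\ \gamma(L)\in\mathcal O\},\qquad \Delta E(x)=\Phi(q)-H^+(x). \tag{6}$$

The barrier depends only on the pose and does not involve the mass matrix. We have $\Phi\ge U^-$, with equality on $\mathcal O$.

**Lemma 1.** *The function $\Phi$ is locally Lipschitz. Suppose a locally Lipschitz path $q(t)$ and a function $h(t)$ satisfy $h(0)\le\Phi(q(0))$ and*

$$U^-(q(t))<h(t)\le h(0)-I_q(t)\quad\text{for all }t.$$

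*Then $\Phi(q(t))-h(t)\ge\Phi(q(0))-h(0)$ and $q(t)\in\mathcal F$ for all $t$.*

*Proof.* Concatenation of paths gives

$$\Phi(\gamma(0))\le\max\big\{J(\gamma),\ I_\gamma(L)+\Phi(\gamma(L))\big\}. \tag{7}$$

For a short geodesic of length $d$, both entries are at most $\Phi(\gamma(L))+Cd$, because $\Phi\ge U^-$. This proves the first claim.

Now let $\gamma=q|_{[0,t]}$. The hypotheses give $J(\gamma)<h(0)\le\Phi(q(0))$, so (7) implies $\Phi(q(0))\le I_q(t)+\Phi(q(t))$. This is the claimed inequality after subtracting $h$. It follows that $\Phi(q(t))\ge h(t)>U^-(q(t))$, which excludes $q(t)\in\mathcal O$. ∎

### B. Safety analysis

**Theorem 1.** *For the model class (3) and any state $x_0=(q_0,\zeta_0)$, the following are equivalent.*

1. *$\Delta E(x_0)\ge0$.*
2. *For every admissible model, every trajectory from $x_0$ under the braking law $u\in\Pi(x)$ is safe.*
3. *For every admissible model there is an input, possibly depending on the model, whose trajectory from $x_0$ is safe.*

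*Moreover, suppose $\Delta E(x_0)<0$. Take any admissible $\Sigma$ and finitely many of its finite-time trajectories that avoid the pose $q_0$. Some admissible model traps $x_0$, reproduces those trajectories exactly, and equals $\Sigma$ outside a set of arbitrarily small volume.*

*Proof of 1 ⇒ 2 ⇒ 3.* The objective in (4) is continuous, and concave in $u$. Hence $\Pi$ is upper semicontinuous with nonempty compact convex values, and closed-loop solutions exist [16]. For any admissible model, (2) and (4) give $\dot H\le-P$ along them. Lemma 1 with $h=H$ keeps the pose in $\mathcal F$. The energy bound keeps the velocity bounded, so solutions exist for all time. This proves statement 2, which implies statement 3. ∎

The remaining claims are proved in Sec. IV. The equivalence of statements 2 and 3 means that adaptation and randomization cannot enlarge the safe set, and neither can being told the true model. The theorem also gives a safety filter: run any controller while $\Delta E>0$, and switch to $\Pi$ when the margin reaches zero.

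## IV. Necessity of the Margin

### A. Trapping potentials

Fix a model $\Sigma$ and a state $x_0$ with $q_0\in\mathcal F$. A *collision arc* is a smooth embedded path $\gamma:[0,L]\to SE(3)$ such that

$$\gamma(0)=q_0,\qquad \gamma(L)\in\mathcal O,\qquad \gamma'^\top M\gamma'=1,\qquad \zeta_0=v_0\gamma'(0)\ \text{ for some }v_0\ge0.$$

Extend the arc slightly at both ends. An $M$-orthonormal normal frame gives coordinates $(s,y)\in\mathbb R\times\mathbb R^5$ near it. The arc lies in $\{y=0\}$, and the mass matrix in these coordinates is the identity there. For small $a>0$, define the tube

$$\mathcal N_a=\{-a\le s\le L+a,\ |y|\le a\}.$$

The kinetic energy left after braking fully along the arc is

$$\kappa(s)=H(x_0)-U(\gamma(s))-\int_0^s\max_{u\in\mathbb U}\big\{-\gamma'^\top B(\gamma)u\big\}. \tag{8}$$

**Lemma 2.** *Let $\delta\in(0,1)$ and suppose $\kappa\ge-\delta/4$ on $[0,L]$. For every sufficiently small $a$ there is a smooth $\psi$, supported in $\mathcal N_a$ and with $-\delta\le\psi\le0$, such that $(M,U+\psi,B)$ traps $x_0$. If $v_0>0$, the support can be taken in $\{s\ge0\}$.*

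*Proof.* See Appendix A. ∎

**Proposition 1.** *Let $\Sigma$ be admissible, with $H(x_0)>\Phi(q_0)$. Let $\mathcal K$ be a finite union of compact $C^1$ curves. Assume either that $q_0\notin\mathcal K$, or that $\zeta_0\ne0$ and $\mathcal K$ consists, near $q_0$, of one arc ending at $q_0$ with velocity $\zeta_0$. Then some admissible model traps $x_0$, agrees with $\Sigma$ to first order at every point of $\mathcal K$, and equals $\Sigma$ outside a set of arbitrarily small volume.*

*Proof.* The case $q_0\in\mathcal O$ is trivial. Otherwise, choose a path from $q_0$ to $\mathcal O$ with $J(\gamma)<H(x_0)$.

The cost $J$ is invariant under increasing reparametrization. It is continuous under uniform convergence of paths together with $L^1$ convergence of velocities. We may therefore replace $\gamma$ by a broken geodesic, insert a short initial piece in the direction $\zeta_0$ if $\zeta_0\neq0$, and round the corners, all while keeping $J(\gamma)<H(x_0)$. A short initial piece of the resulting immersion is embedded and meets $\mathcal K$ at most at $q_0$. Curves in general position do not intersect in dimension at least three [17]. A $C^1$-small perturbation of the remainder thus gives a collision arc that meets $\mathcal K$ at most at $q_0$, with

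$$\mu:=H(x_0)-J(\gamma)>0.$$

For small $a$, the set $\mathcal K\cap\mathcal N_a$ is empty in the first case and contained in $\{s\le0\}$ in the second.

Choose $\delta\in(0,1)$ with $3\delta<\mu$ and $2\delta<U-U^-$ on $\mathcal N_a$. The inner maximum in (5) is convex in $D$. A partition of unity therefore gives a smooth $D(s)$ with $\|D(s)\|_2\le\epsilon_B$ and

$$\max_{u\in\mathbb U}\{-\gamma'^\top(B_\theta(\gamma)+D)u\}\le P(\gamma,\gamma')+\delta/L.$$

Let $\beta$ be a smooth cutoff with values in $[0,1]$, supported in $\mathcal N_a\cap\{s\ge0\}$ and equal to one on $\gamma([s_1,L])$, where $s_1>0$ is small. Set

$$U_1=(1-\beta)U+\beta(U^-+2\delta),\qquad B_1=(1-\beta)B+\beta(B_\theta+D).$$

The model $(M,U_1,B_1)$ is admissible and has the same energy at $x_0$. On the tube, $U^-+2\delta\le U_1\le U$. Its function (8) satisfies

$$\kappa\ge-Cs_1\ \text{ on }[0,s_1],\qquad \kappa\ge\mu-3\delta-Cs_1\ \text{ on }[s_1,L],$$

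with $C$ independent of $s_1$.

For small $s_1$, Lemma 2 gives a trapping model $(M,U_1+\psi,B_1)$. It is admissible because $U^-+\delta\le U_1+\psi\le U$ on the tube. All modifications are supported in $\mathcal N_a$ and vanish with their derivatives on $\mathcal K$. ∎

*End of the proof of Thm. 1.* Suppose $H^+(x_0)>\Phi(q_0)$, and let $\mathcal K$ be the set of poses on the given trajectories. Modify $\Sigma$ by convex interpolation in a small ball around $q_0$ that misses $\mathcal K$, so that $M=(1+\epsilon_M)M_\theta$ and $U=U^+-\eta$ at $q_0$. For small $\eta>0$, the result is admissible and has $H(x_0)>\Phi(q_0)$. Proposition 1 gives a trapping model with the same vector field over $\mathcal K$. This proves the last claim and the implication 3 ⇒ 1. ∎

### B. Hölder-small errors and rate-limited inputs

The potential in Lemma 2 is steep because it must resist arbitrarily fast inputs. Call an input *$\Lambda$-limited* if its total variation on $[0,t]$ is at most $\Lambda(1+t)$ for every $t$. This covers slew-rate limits and sample-and-hold control at a fixed frequency.

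For a model $\Sigma$, let $\Phi_\Sigma$ be the barrier with zero tolerances. It is obtained by replacing $(U^-,B_\theta,\epsilon_B)$ with $(U,B,0)$ in (4) and (6).

**Theorem 2.** *Let $\Sigma$ be any model, let $H(x_0)>\Phi_\Sigma(q_0)$, and fix $\Lambda$. There are smooth, compactly supported functions $\psi_j$ with*

$$\|\psi_j\|_\infty\to0,\qquad \sup_j\|\nabla\psi_j\|_\infty<\infty,\qquad \operatorname{vol}(\operatorname{supp}\psi_j)\to0,$$

*such that every $\Lambda$-limited input takes $(M,U+\psi_j,B)$ from $x_0$ into $\mathcal O$. In particular, $\psi_j\to0$ in $C^{0,\alpha}$ for every $\alpha<1$ and in $W^{1,r}$ for every $r<\infty$.*

*Proof.* See Appendix B. ∎

For such actuators, neither a Hölder bound on the potential error nor a small mean-square force error can certify a state above the barrier.

## V. Energy Shaping and Navigation

**Assumption 1.** The input gain is known ($\epsilon_B=0$), $B=B_\theta$ is square and invertible everywhere, and $0\in\operatorname{int}\mathbb U$.

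For $\rho\in(0,1)$, let $J_\rho$ and $\Phi_\rho$ correspond to the input set $\rho\mathbb U$, whose braking power is $\rho P$. A path from $\mathcal F$ to $\mathcal O$ can be cut shortly after it first leaves $\mathcal F$. We may thus assume that $U^-\ge m_0:=\min_{\mathcal F}U^--1$ along it. The identity $U^-+\rho I_\gamma=\rho(U^-+I_\gamma)+(1-\rho)U^-$ then gives

$$\rho\Phi+(1-\rho)m_0\le\Phi_\rho\le\Phi\quad\text{on }\mathcal F. \tag{9}$$

### A. Completeness of energy shaping

The braking law is discontinuous. We now show that classical potential shaping [4], [18] loses at most the states with $\Delta E=0$.

**Theorem 3.** *Let Assumption 1 hold and let $\Delta E(x_0)>0$. There are an open set $\mathcal A\subset\mathcal F$ containing $q_0$ and a smooth function $U_a:\mathcal A\to\mathbb R$ such that*

$$u=-B(q)^{-1}\nabla U_a(q) \tag{10}$$

*takes values in $\mathbb U$, and the set*

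$$\mathcal S=\{q\in\mathcal A:\ U^-(q)+U_a(q)\le H^+(x_0)+U_a(q_0)\}$$

*is compact. Under (10), every admissible model starting at $x_0$ keeps its pose in $\mathcal S$. The input is $\Lambda$-limited, with $\Lambda$ independent of the model.*

*Proof.* By (9), choose $\rho<1$ and $\ell$ with $H^+(x_0)<\ell<\Phi_\rho(q_0)$. Call a path from $q_0$ *affordable* if $J_\rho<\ell$. Let $\mathcal A$ be the set of endpoints of affordable paths. Then $q_0\in\mathcal A\subset\mathcal F$. Let $W(q)$ be the infimum of $\rho I_\gamma(L)$ over affordable paths ending at $q$. We have $W(q_0)=0$ and $U^-+W<\ell$ on $\mathcal A$.

Fix $\ell'<\ell$. By compactness of $\mathcal F$, there is $r>0$ with the following property. If $U^-(q)+W(q)\le\ell'$, then a nearly minimizing affordable path to $q$ remains affordable when extended by any geodesic of length at most $r$.

Consequently, $\mathcal A$ is open. The same extension bounds the increase of $W$ along short geodesics by their braking work $\rho I$. So $W$ is locally Lipschitz, and wherever it is differentiable,

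$$\zeta^\top\nabla W(q)\le\rho P(q,\zeta)\quad\text{for all }\zeta.$$

Since $P(q,\cdot)$ is the support function of $-B(q)\mathbb U$, this says that $-B^{-1}\nabla W\in\rho\mathbb U$ almost everywhere. Also, $\{U^-+W\le\ell'\}$ is closed in $\mathcal A$ and lies at distance at least $r$ from the complement of $\mathcal A$. It is therefore compact.

Mollify $W$ in charts to obtain functions $W_i$, and set $U_a=\sum_i\phi_iW_i$ with a locally finite partition of unity. Then

$$\nabla U_a=\sum_i\phi_i\nabla W_i+\sum_i(W_i-W)\nabla\phi_i.$$

The set $\rho\mathbb U$ is convex and lies in $\operatorname{int}\mathbb U$. Sufficiently fine mollification thus makes (10) feasible and gives $|U_a-W|<\eta$, where $2\eta<\ell-H^+(x_0)$. The set $\mathcal S$ is a closed subset of $\{U^-+W\le H^+(x_0)+2\eta\}$, so it is compact.

By (2), the feedback conserves $H+U_a$ for every admissible model. Hence the pose stays in $\mathcal S$. By (3), the velocity is bounded uniformly over the models, and so is $\dot u$. ∎

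### B. The threshold for safe navigation

Let the robot start at rest at $q_0$. Call $q_1$ *safely reachable* if, for every open neighborhood $\mathcal G$ of $(q_1,0)$, some controller is safe and visits $\mathcal G$ for every admissible model. Define

$$\mu^*=\sup_{\gamma}\ \min_s\ \Delta E(\gamma(s),0),$$

where $\gamma$ ranges over continuous paths from $q_0$ to $q_1$.

**Theorem 4.** *Under Assumption 1, $q_1$ is safely reachable if $\mu^*>0$, and is not safely reachable if $\mu^*<0$.*

Slow tracking does not prove the first claim, because the unknown force $\nabla U$ may exceed the actuator limits. Our controller is a supervised exhaustive search. It establishes feasibility, with no bound on travel time.

*Proof of sufficiency.* By (9), choose $\rho<\rho'<1$ and a path from $q_0$ to $q_1$ along which $U^+<\Phi_\rho$. Since $B$ is known, a controller can compute

$$\hat H(t)=\min_{0\le t'\le t}\Big\{H^+(x(t'))+\int_{t'}^t\zeta^\top Bu\Big\}.$$

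By (2), $\hat H\ge H$. The increase of $\hat H$ over any interval is at most the work supplied. The inequality $\hat H\le\Phi_\rho(q)$ implies $q\in\mathcal F$.

*Step 1: stopping.* From a state with $\hat H\le\Phi_\rho$, apply $u\in\rho\Pi(x)$ and $u\in\rho'\Pi(x)$ on alternate unit time intervals until $\zeta=0$. Lemma 1, applied to $\rho\mathbb U$, keeps the pose in $\mathcal F$.

Suppose this maneuver never ends. Assumption 1 gives $\dot H\le-c\|\zeta\|$ for some $c>0$, so $\int\|\zeta\|<\infty$ and $q\to q_\infty$. The acceleration is bounded, so $\zeta\to0$. Integrating (1) over the intervals with factor $\rho$ and passing to the limit gives $\nabla U(q_\infty)\in\rho B(q_\infty)\mathbb U$. On late intervals with factor $\rho'$, it follows that

$$\dot T=-\rho'P-\zeta^\top\nabla U\le-(\rho'-\rho)P+o(1)\|\zeta\|\le-c'\sqrt T$$

for some $c'>0$. Since $T\to0$, it vanishes within one such interval. This is a contradiction.

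*Step 2: a successful input exists.* Fix an admissible model. Call a finite trajectory *certified* if its input stays in a compact subset of $\operatorname{int}\mathbb U$ and $\hat H<\Phi_\rho$ throughout. Concatenations of certified trajectories are certified, because a longer history only lowers $\hat H$.

Let $q$ satisfy $U^+(q)<\Phi_\rho(q)$. From $(q,0)$, apply $u=0$ briefly, stop as in Step 1, and retrace the motion by reversibility. This gives a loop of positive duration. Along it, the function

$$h(t)=H(x(t))+U^+(q)-U(q)$$

is an upper bound for $\hat H$. On the outward half, $h<\Phi_\rho$ by continuity and Lemma 1. The return half repeats the same values. So the loop is certified.

Since $B$ is invertible, (1) determines the input as a continuous function of pose, velocity and acceleration. Small smooth deformations of the loop near its two ends therefore give certified trajectories from $(q',0)$ to $(q'',0)$ for all $q',q''$ near $q$. Covering the chosen path by such neighborhoods gives a certified trajectory from $(q_0,0)$ to $(q_1,0)$.

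*Step 3: search.* Enumerate the piecewise constant inputs with rational values in $\mathbb U$, rational switching times and rational duration. This list does not depend on the model. Trajectories depend continuously on inputs in $L^1$. By Step 2, some listed input keeps $\hat H<\Phi_\rho$ and ends in $\mathcal G$.

Try the inputs in order, each from $(q_0,0)$ with $\hat H$ restarted. Interrupt a trial if $\hat H=\Phi_\rho$. If a trial ends in $\mathcal G$, apply $u\in\rho\Pi(x)$ forever, which is safe by Lemma 1. Otherwise, stop as in Step 1 and replay backward the input recorded since the trial began. This returns the robot to $(q_0,0)$ through poses already visited. Each trial takes finite time, and some trial succeeds. ∎

*Proof of necessity.* Choose $\eta\in(0,\epsilon_U)$ with $3\eta<-\mu^*$. By continuity of $\Delta E$, there is a neighborhood $\mathcal G$ such that every path from $q_0$ to a pose in $\mathcal G$ contains a pose with $\Delta E(q,0)<-2\eta$.

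Suppose a controller succeeds for this $\mathcal G$. Then $\Delta E(q_0,0)\ge0$ by Thm. 1. Take a run with the model $(M_\theta,U,B)$, where $U=U^+-\eta$. The function

$$\varphi(t)=\Phi(q(t))-U(q(t))=\Delta E(q(t),0)+\eta$$

is locally Lipschitz, starts positive, and falls below $-\eta$.

The times at which $\dot\varphi$ is zero or undefined have a null image under $\varphi$. Choose a level in $(-\eta,0)$ outside this image, and let $t_1$ be its first hitting time. The pose $q(t_1)$ has not been visited before. Also $\zeta(t_1)\ne0$, since otherwise $\dot\varphi(t_1)=0$. Finally, $H(x(t_1))\ge U(q(t_1))>\Phi(q(t_1))$.

Apply Proposition 1 at $x(t_1)$ with $\mathcal K=q([0,t_1])$. The resulting admissible model has the same closed-loop run up to $t_1$, after which every input leads to a collision. This is a contradiction. ∎

## VI. Application to Rotorcraft

### A. Fully actuated hexarotor

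Let $U_\theta=mgp_3$, $B_\theta=I$, $\epsilon_B=0$ and $\mathcal O=\mathcal O_p\times SO(3)$. Let the force and torque satisfy $\|f\|\le F$ and $\|\tau\|\le\bar\tau$, with $F>mg$ and $\bar\tau>0$.

**Proposition 2.** *For this system, the exact safety margin is*

$$\Delta E(x)=\inf_{p'\in\mathcal O_p}\big\{F\|p'-p\|+mg(p'_3-p_3)\big\}-\tfrac12(1+\epsilon_M)\zeta^\top M_\theta(q)\zeta-2\epsilon_U.$$

*Proof.* Here $P=F\|v\|+\bar\tau\|\omega\|$. Evaluating at the endpoint shows that a path to $p'$ has $J\ge mgp'_3-\epsilon_U+F\|p'-p\|$. A straight segment at fixed attitude attains this value, since $F>mg$ makes $U^-+I_\gamma$ increasing along it. ∎

In the navigation threshold of Thm. 4, a tall vertical wall thus requires a clearance of $2\epsilon_U/\sqrt{F^2-m^2g^2}$, and a floor requires $2\epsilon_U/(F-mg)$. Uncertainty in the mass matrix costs no clearance.

### B. Underactuated systems

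**Proposition 3.** *(a) Suppose $B_\theta$ has constant rank and the distribution $\ker B_\theta^\top$ is bracket generating. Then $\Phi(q)=\inf_\gamma\max_sU^-(\gamma(s))$, over paths from $q$ to $\mathcal O$. The safe set is the same as with no actuators.*

*(b) For a quadrotor, with $U_\theta=mgp_3$ and $\zeta^\top B_\theta u=v_3f+\omega^\top\tau$, every state is trapped by some admissible model.*

*Proof.* We have $P=0$ on $\ker B_\theta^\top$.

(a) The Chow–Rashevskii theorem [19] joins any two points of a connected open set by a path inside that set and tangent to the distribution. Applying it in small balls approximates any path uniformly by paths with the same endpoints and $I_\gamma=0$.

(b) At any attitude, some horizontal direction is perpendicular to the thrust axis. Translation in that direction keeps $U^-$ constant, has $P=0$, and eventually leaves $\mathcal F$. Hence $\Phi=U^-$ and $\Delta E\le-2\epsilon_U$. Apply Thm. 1. ∎

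The architecture in [1] also exploits translation invariance, which our grooves violate. With rate-limited inputs, this prior still does not allow a neighborhood of hover to be certified from value bounds.

**Proposition 4.** *Let the quadrotor have constant mass matrix $\operatorname{diag}(mI,\mathbb J)$ and start at rest with $R_0e_3\ne\pm e_3$. For every $\Lambda$ and $\delta\in(0,1)$, there is a smooth function $\psi(R)$ with $|\psi|\le\delta$ such that, with potential $mgp_3+\psi(R)$, every $\Lambda$-limited input leads to a collision.*

*Proof.* Choose a unit vector $n\perp R_0e_3$ with $n_3>0$. While $R$ is close enough to $R_0$, we have $n^\top\ddot p\le-gn_3/2$. If this lasts until a fixed time $t_*$, the robot leaves $\mathcal F$.

Put $\xi=(\log R_0^\top R)^\vee$ and $\psi=\Psi(\xi/w)$, where $\Psi$ is smooth, supported in the unit ball, and satisfies $-\delta=\Psi(0)\le\Psi\le0$. The rotational energy $H_r=\frac12\omega^\top\mathbb J\omega+\psi$ starts at $-\delta$ and obeys $\dot H_r=\omega^\top\tau$. So $\omega$ is bounded on $[0,t_*]$, uniformly in $w$.

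While $|\xi|\le w$, we have $\omega=\dot\xi+O(w)$. Integrating by parts and using the variation bound on $\tau$ gives $H_r=-\delta+O(w)$. Reaching $|\xi|=w$ requires $H_r\ge0$, which is impossible before $t_*$ when $w$ is small. ∎

## VII. Conclusion

When a learned Hamiltonian model is trusted only up to value bounds, with a positive potential tolerance, comparing energy with a path barrier decides robust safety exactly. For fully actuated systems with known input gain, energy shaping certifies every state of positive margin, and the same barrier gives the navigation threshold. For quadrotors, value bounds alone certify no state, so a guarantee needs further information such as the disturbance bound assumed in [1].

The exact safe sets under a finite gradient bound, under translation invariance, or with an exactly known potential are not determined here. The borderline case $\mu^*=0$ and an efficient replacement for the search in Thm. 4 also remain open.

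## Appendix A: Proof of Lemma 2

Let $\chi$ be smooth, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$, with $\chi'>0$ on $(0,1)$ and $\chi(\frac12)=\frac12$. Let $\Psi:\mathbb R^5\to[-\delta,0]$ be smooth and supported in the unit ball, with

$$\Psi(z)=-\delta+\tfrac12|z|^2\quad\text{for }|z|^2\le\delta.$$

Put $\sigma=0$ if $v_0>0$ and $\sigma=\frac12$ if $v_0=0$. Define

$$w(s)=w_0e^{\lambda s},\qquad z=\frac{y}{w(s)},\qquad \psi=\chi\Big(\sigma+\frac{s}{w_0}\Big)\,\chi\Big(\frac{L+a-s}{a}\Big)\,\Psi(z).$$

We will choose a small $\eta\in(0,\delta/2]$, then a large $\lambda$, and finally a small $w_0$. For small $w_0$, the function $\psi$ has the required support and range, and $w\le1$ on the tube.

Let $\pi=(\pi_s,\pi_y)$ be the momentum conjugate to $(s,y)$. Write $\tilde H=H+\psi$, and define the transverse energy

$$E=\tfrac12\big(|\pi_y|^2+|z|^2\big).$$

All estimates below are uniform over inputs.

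**Entrance.** Rescale $(s,y,t)=w_0(S,Y,\hat t)$. For fixed $\lambda$, as $w_0\to0$, the equations converge uniformly on bounded sets to those of a unit mass in the potential $\chi(\sigma+S)\Psi(Y)$. The limit solution has $Y=0$ and

$$S''=\delta\chi'(\sigma+S),\qquad S(0)=0,\qquad S'(0)=v_0.$$

It reaches $S=2$ at a finite time $\hat t_1$, with squared speed $v_0^2+2\delta(1-\chi(\sigma))\ge\delta$. By Gronwall's inequality and (2), at $t_1=w_0\hat t_1$ the true solution satisfies

$$s>w_0,\qquad \dot s\ge\sqrt\delta-o(1),\qquad E=o(1),\qquad \tilde H=H(x_0)-\delta\chi(\sigma)+o(1). \tag{11}$$

**Bootstrap region.** Set $\nu=\sqrt\delta/2$, and define

$$T_0=H(x_0)-\min_sU(\gamma(s))+L\max_{s,u}|\gamma'^\top B(\gamma)u|+1,\qquad \bar\pi=\sqrt{2T_0}+1.$$

Follow the solution from $t_1$ for as long as

$$s\le L,\qquad \dot s\ge\nu,\qquad |\pi|\le\bar\pi,\qquad E\le\eta. \tag{12}$$

For small $w_0$, these inequalities are strict at $t_1$. They can hold for at most $L/\nu$ units of time. In this region $\psi=-\delta+\frac12|z|^2$ and $|y|\le|z|$. Hamilton's equations give

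$$\dot s=\pi_s+O(|y|),\qquad \dot y=\pi_y+O(|y|),\qquad \dot\pi_y=-z/w+O(1). \tag{13}$$

Here and below, the constants $C$ and those implicit in $O(\cdot)$ are independent of $\eta$, $\lambda$ and $w_0$.

**Longitudinal motion.** By (2) and (13),

$$\dot{\tilde H}=\dot s\,\gamma'(s)^\top B(\gamma(s))u+O(\sqrt\eta).$$

Integrate this identity, using $\dot s>0$, (8) and (11). The kinetic energy $T=\tilde H-U-\psi$ satisfies

$$\kappa(s)+\tfrac\delta2-C\sqrt\eta-o(1)\ \le\ T\ \le\ T_0+C\sqrt\eta+o(1). \tag{14}$$

Both $|\pi|^2$ and $\dot s^2$ equal $2T+O(\sqrt\eta)$. Since $\kappa\ge-\delta/4$, we obtain $\dot s^2\ge\delta/2-C\sqrt\eta-o(1)$. Fix $\eta$ so small that, for small $w_0$, the strict inequalities $\dot s>\nu$ and $|\pi|<\bar\pi$ hold throughout (12).

**Transverse motion.** From (13),

$$\dot z=\pi_y/w-\lambda\dot s\,z+O(|z|).$$

The terms of order $1/w$ cancel in $\dot E$. With $c=\lambda\nu/2$, we get

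$$\dot E\le-2c|z|^2+C\sqrt E,\qquad \tfrac{d}{dt}(y^\top\pi_y)=|\pi_y|^2-|z|^2+O(|y|).$$

Consider

$$\mathcal V=E-c\,y^\top\pi_y.$$

Require $cw\le\frac12$ on the tube, which holds for small $w_0$ once $\lambda$ is fixed. Then $c|y|\le|z|/2$, and so

$$\tfrac12E\le\mathcal V\le\tfrac32E,\qquad \dot{\mathcal V}\le-2cE+C\sqrt E. \tag{15}$$

Choose $\lambda$ so large that $2c\sqrt{\eta/6}>C$. Whenever $\mathcal V\ge\eta/4$, we have $E\ge\eta/6$, and (15) gives $\dot{\mathcal V}<0$ almost everywhere. By (11), $\mathcal V(t_1)<\eta/4$ for small $w_0$. Hence $\mathcal V\le\eta/4$ and $E\le\eta/2$ throughout (12).

The solution can therefore leave (12) only through $s=L$, and it does so by time $t_1+L/\nu$. At that moment $|y|\le w(L)$. Since $\mathcal O$ is open and contains $\gamma(L)$, the pose lies in $\mathcal O$ when $w_0$ is small. ∎

## Appendix B: Proof of Theorem 2

We may assume $q_0\in\mathcal F$. The arc construction in the proof of Proposition 1 gives a collision arc with $\kappa>0$ on $[0,L]$. Put $\nu=(\min\kappa)^{1/2}$, and take $T_0$ and $\bar\pi$ from Appendix A. Note that $v_0^2=2\kappa(0)>\nu^2$.

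Let $\chi_0$ be a smooth cutoff, equal to one on $[0,L]$ and supported in $(-a,L+a)$. Let $\Psi_0$ be smooth and compactly supported, with $\Psi_0(z)=\frac12|z|^2$ for $|z|\le1$. For a constant $A$ chosen below and large $\Omega$, set

$$w=A/\Omega^2,\qquad \psi=\chi_0(s)\,\Omega^2w^2\,\Psi_0(y/w).$$

Follow the solution while $s\le L$, $\dot s\ge\nu$, $|\pi|\le\bar\pi$ and $|y|\le w$. This lasts at most $L/\nu$. In this region $\psi=\frac12\Omega^2|y|^2$, so $\dot s$ and $\dot\pi_s$ are bounded independently of $A$ and $\Omega$. Moreover,

$$\dot y=\pi_y+O(|y|),\qquad \dot\pi_y=-\Omega^2y+f_0(s,\pi_s,u)+O(|y|+|\pi_y|),$$

where $f_0$ is smooth and depends only on $\Sigma$ and the coordinates. For $\Lambda$-limited inputs, $f_0$ has uniformly bounded size and total variation along the solution.

The complex vector $\xi=\Omega y+i\pi_y$ satisfies $\xi(0)=0$ and $\dot\xi=-i\Omega\xi+if_0+O(|\xi|)$. Thus

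$$|\xi(t)|\le\Big|\int_0^te^{i\Omega t'}f_0\,dt'\Big|+C\int_0^t|\xi|\,dt'.$$

Integration by parts bounds the first term by $C/\Omega$. Gronwall's inequality gives $|\xi|\le C_0/\Omega$, with $C_0$ independent of $A$ and $\Omega$. Choose $A=2C_0$, so that $|y|\le w/2$.

The power balance now gives, as in (14),

$$\kappa(s)-O(1/\Omega)\le T\le T_0+O(1/\Omega).$$

For large $\Omega$, this implies $\dot s>\nu$ and $|\pi|<\bar\pi$. The solution therefore reaches $s=L$, where its pose lies in $\mathcal O$.

Finally, $\|\psi\|_\infty=O(\Omega^{-2})$ and $\|\nabla\psi\|_\infty=O(1)$, and the support of $\psi$ has volume $O(w^5)$. These bounds give convergence to zero in $W^{1,r}$. Convergence in $C^{0,\alpha}$ follows from

$$[\psi]_\alpha\le(2\|\psi\|_\infty)^{1-\alpha}\|\nabla\psi\|_\infty^\alpha.\qquad∎$$

## References

[1] Z. Li, T. Duong, and N. Atanasov, "Robust and safe autonomous navigation for systems with learned SE(3) Hamiltonian dynamics," arXiv:2207.10840, 2022.

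[2] Y. D. Zhong, B. Dey, and A. Chakraborty, "Symplectic ODE-Net: Learning Hamiltonian dynamics with control," *ICLR*, 2020.

[3] T. Duong and N. Atanasov, "Hamiltonian-based neural ODE networks on the SE(3) manifold for dynamics learning and control," *Robotics: Science and Systems*, 2021.

[4] D. E. Koditschek, "The control of natural motion in mechanical systems," *J. Dyn. Syst. Meas. Control*, vol. 113, 1991.

[5] O. Arslan and D. E. Koditschek, "Smooth extensions of feedback motion planners via reference governors," *IEEE ICRA*, 2017.

[6] A. Singletary, S. Kolathaya, and A. D. Ames, "Safety-critical kinematic control of robotic systems," arXiv:2009.09100, 2020.

[7] "Bayesian safety guarantees for port-Hamiltonian systems with learned energy functions," arXiv:2512.24493.

[8] S. Betteti, M. Lahijanian, and L. Laurenti, "Safe-by-design learning via energy-based neural networks," arXiv:2609.36942, 2026.

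[9] I. M. Mitchell, A. M. Bayen, and C. J. Tomlin, "A time-dependent Hamilton–Jacobi formulation of reachable sets for continuous dynamic games," *IEEE Trans. Autom. Control*, vol. 50, 2005.

[10] S. Oh, J. Kim, J. J. Choi, and N. Cho, "Gaussian process data-driven Hamiltonian for probabilistic safe set construction," arXiv:2611.31764, 2026.

[11] J. E. Colgate and N. Hogan, "Robust control of dynamically interacting systems," *Int. J. Control*, vol. 48, 1988.

[12] S. Stramigioli, "Energy-aware robotics," in *Mathematical Control Theory I*, Springer, 2015.

[13] S. Z. Khong and A. van der Schaft, "The converse of the passivity and small-gain theorems for input-output maps," arXiv:1707.00148.

[14] H. Rubin and P. Ungar, "Motion under a strong constraining force," *Comm. Pure Appl. Math.*, vol. 10, 1957.

[15] F. Bornemann, *Homogenization in Time of Singularly Perturbed Mechanical Systems*, Springer, 1998.

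[16] J.-P. Aubin and A. Cellina, *Differential Inclusions*, Springer, 1984.

[17] M. W. Hirsch, *Differential Topology*, Springer, 1976.

[18] M. Takegaki and S. Arimoto, "A new feedback method for dynamic control of manipulators," *J. Dyn. Syst. Meas. Control*, vol. 103, 1981.

[19] R. Montgomery, *A Tour of Subriemannian Geometries, Their Geodesics and Applications*, AMS, 2002.
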